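# Complete certificates and small test games for deterministic counterfactual regret minimization algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imperfect-information game; Regret minimization; Automatic algorithm design; Generalization

## Abstract

Automatic design systems such as AutoCFR select a counterfactual regret minimization (CFR) rule on small games and then apply it to very large ones. This work determines when a rule has a guarantee that is independent of game size. Consider any deterministic learner that is run separately for each private hand, on that hand's conditional utilities, in two-player zero-sum games whose payoff operator has bounded norm. We prove that its worst-case duality gap at a given horizon, over any number of hands, *equals* the best constant in a one-player quadratic regret inequality. This is a converse to the RVU method of analysis, suitably generalized. For scale-invariant CFR rules, the characterization extends to all games with bounded expected payoffs, up to a factor that depends only on the depth and the number of actions. For fixed trees or fixed depth, respectively, games of size polynomial in the horizon witness the worst case.

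We apply the characterization to games whose expected (rather than terminal) payoffs lie in $[-1,1]$. For each horizon $T$, CFR+, DCFR, predictive CFR+ and the recent increasing-regret methods each have gap $\Omega(T^{-1/2})$ on a game with $O(T^2)$ hands. With simultaneous updates, the learned algorithm DCFR+ attains this rate at fixed depth and number of actions. The learned algorithm NewPCFR+ has worst-case gap $\Omega(1)$ at every large horizon.

## 1. Introduction

Games with hidden information are a standard test of strategic reasoning in artificial intelligence. In the two-player zero-sum case, the main practical route to a Nash equilibrium is counterfactual regret minimization (CFR) [1]. CFR places a small learning rule at every information set, and changes to this rule have produced much faster solvers, including CFR+ [2], discounted CFR (DCFR) [3] and predictive CFR+ (PCFR+) [4].

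Li et al. [5] proposed to find such rules automatically. Their AutoCFR framework represents a rule as a short program, scores it on a few small games, and improves it by evolution. It produced DCFR+ and NewPCFR+, and later systems search larger program spaces [6]. The approach relies on generalization, since the games of interest are far larger than any game that can be used for scoring.

This raises two questions. First, can small games reveal how a rule behaves on all large games? Second, Li et al. suggest limiting the search to rules with regret guarantees. Could such a limit exclude good algorithms? The usual guarantees, such as *regret bounded by variation in utilities* (RVU) [7], are only sufficient conditions. An evolved program may be discontinuous and may converge for reasons that no regret analysis appears to capture.

We answer both questions for worst-case performance. The key observation is that chance can mix private hands in arbitrary proportions. The statistics of self-play therefore form a convex set, however irregular the rule is, and convex duality turns a statement about all games into a statement about one learner. The paper makes three contributions:

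- **Complete certificates.** For deterministic learners run hand by hand in games of bounded operator norm, the worst-case gap is exactly the best value of a generalized RVU inequality (Theorem 1). For scale-invariant CFR rules, a simpler inequality characterizes the worst case over all games with bounded expected payoffs, up to a factor exponential in the depth (Theorem 2).
- **Small test games.** In the first setting, a run of $T$ iterations on any game can be reproduced exactly with $O(T^2)$ hands. In the second, polynomially many information sets suffice at fixed depth (Theorem 3).
- **Rates of existing algorithms.** With expected payoffs bounded by one, the standard scale-invariant variants cannot improve on the size-independent $T^{-1/2}$ rate of vanilla CFR (Theorem 4). This includes methods with game-dependent $O(1/T)$ guarantees [8–10]. NewPCFR+ has no size-independent convergence rate at all (Theorem 5). The hard games depend on the algorithm and on $T$.

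## 2. Preliminary

This section fixes the game model and the class of algorithms.

### 2.1. Notations

We use the sequence form [11]. A player's **tree** has a finite set $Q$ of sequences, including the empty sequence $\varnothing$. Each information set $I$ has a parent sequence $\mathrm{par}(I)$ and a set $\mathcal A(I)$ of at least two actions. A **strategy** is a vector $x\in\mathbb R_{\ge0}^Q$ with
$$x[\varnothing]=1,\qquad \sum_{a\in\mathcal A(I)}x[Ia]=x[\mathrm{par}(I)].$$
The **depth** is the largest number of the player's own decisions on a path.

A **game** consists of two trees and a matrix $B$. Player 1 receives $x_1^\top Bx_2$ and player 2 its negative. We write $-i$ for the opponent of player $i$.

Every matrix $B$ arises from an extensive-form game with perfect recall. Let chance lead each player privately through its own tree, choosing uniformly after each sequence among stopping and the child information sets. When the players stop at $q$ and $q'$, pay $B[q,q']$ divided by the chance probability of that outcome.

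A game is **normalized** if $|x_1^\top Bx_2|\le1$ for all strategies. Terminal payoffs in $[-1,1]$ imply this, but the converse fails.

### 2.2. Best response and Nash equilibrium

The utility vectors at a profile are $g_1=Bx_2$ and $g_2=-B^\top x_1$. Its **gap** is
$$\max_{x}\langle x,g_1\rangle+\max_{x}\langle x,g_2\rangle ,$$
where each maximum is over the relevant player's strategies. The gap is twice the exploitability used in [5], and it vanishes exactly at Nash equilibria.

### 2.3. Counterfactual regret minimization

A **learner** is a deterministic map that, given a tree, chooses a strategy $x^t$ from the earlier utilities $g^1,\dots,g^{t-1}$. An **algorithm** is a pair of learners run for $n$ rounds. The profile of round $n$ is its output.

Thus $T$ simultaneous iterations followed by averaging take $n=T+1$ rounds. With alternation, $n=2T+1$: player 1 updates after odd rounds and player 2 after even rounds.

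Given local strategies $\sigma^t(I)$, the counterfactual values and instantaneous regrets are
$$v^t[q]=g^t[q]+\sum_{\mathrm{par}(I)=q}v^t(I),\qquad v^t(I)=\sum_a\sigma^t(I,a)\,v^t[Ia],\qquad r^t(I,a)=v^t[Ia]-v^t(I).$$
An algorithm is **CFR-type** if $\sigma^t(I)$ is a function of the earlier regrets $r^s(I,\cdot)$ and reach probabilities $x^s[\mathrm{par}(I)]$. This function may depend on the player, on $t$ and on $|\mathcal A(I)|$, and is otherwise arbitrary. The algorithm is **scale-invariant** if multiplying all earlier regrets at $I$ by one positive constant leaves $\sigma^t(I)$ unchanged.

### 2.4. CFR variants

The following rules start from $R^0=0$ and play uniformly when all scores vanish. Here $t$ counts iterations, and $I$ is omitted.

| Algorithm | Cumulative regret $R^t(a)$ | $\sigma^{t+1}(a)\propto$ | Averaging weight |
|---|---|---|---|
| CFR | $R^{t-1}+r^t$ | $[R^t]_+$ | $1$ |
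| PCFR+ | $[R^{t-1}+r^t]_+$ | $[R^t+r^t]_+$ | $t^2$ |
| DCFR+ | $[\lambda_{t-1}R^{t-1}+r^t]_+$, with $\lambda_t=\frac{t^{1.5}}{t^{1.5}+1.5}$ | $R^t$ | $t^4$ |
| NewPCFR+ | $R^{t-1}+4r^t$ if $R^{t-1}>0$, otherwise $r^t$ | $[R^t+r^t]_+^2$ | $t^2(t-1)$ |

These rules are scale-invariant and CFR-type. So are CFR+, Linear CFR and DCFR, as well as the increasing-regret rules IR-PRM+ and IREG-PRM+ [8] when run at each information set from zero initial regret.

## 3. Certifying CFR algorithms

We first describe games with arbitrarily many hands. We then define certificates, state their completeness, and specialize to scale-invariant rules.

### 3.1. The framework

A **weighted tree** has positive weights $m_q$ on its sequences that sum to one. Put $\|x\|_m^2=\sum_qm_qx[q]^2$, so every strategy has norm at most one. Fix a nonempty family $\mathbb T_i$ of weighted trees for each player.

In a **dealt game**, player $i$ has finitely many private hands. Each hand $h$ has a probability $p_h>0$ and a tree in $\mathbb T_i$. The payoff is
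$$\sum_{h,h'}p_hp_{h'}\,x_h^\top A_{hh'}\,x_{h'},$$
where $h$ belongs to player 1 and $h'$ to player 2. Each hand runs its own copy of the learner on its conditional utilities
$$g_h=\sum_{h'}p_{h'}A_{hh'}x_{h'},\qquad g_{h'}=-\sum_hp_hA_{hh'}^\top x_h .$$
Joining the hands at a common root gives an ordinary game, in which the regrets of hand $h$ are multiplied by $p_h$. A scale-invariant CFR-type algorithm has the same run in both descriptions.

The **smoothness** of a dealt game is the operator norm of its payoff form for the norms $(\sum_hp_h\|x_h\|_m^2)^{1/2}$. Smoothness at most one implies that the game is normalized.

Correlated deals can be absorbed into $A_{hh'}$. If the payoff form conditional on each deal has norm at most $\ell$, Cauchy–Schwarz shows that the smoothness is at most $\ell$. A fixed poker betting structure therefore has bounded smoothness for any number of private hands.

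For $L>0$, the quantity of interest is
$$W_L=\sup\{\text{gap of the output}:\ \text{dealt games of smoothness}<L\}.\tag{1}$$

### 3.2. Certificate language

Some rounds carry no new information. For example, an averaged strategy is a fixed linear combination of earlier ones, and the opponent's utilities obey the same relation. We record such relations as follows.

Put $U_i^0=\{0\}$. Let $U_i^t\subseteq\mathbb R^t$ be the span of all trajectories $(x^1[q],\dots,x^t[q])$ that learner $i$ produces, on trees in $\mathbb T_i$, when every utility trajectory $(g^1[q'],\dots,g^{t-1}[q'])$ lies in $U_{-i}^{t-1}$. By induction, deleting the last coordinate maps $U_i^t$ onto $U_i^{t-1}$. The **free rounds** of player $i$ are
$$J_i=\{t\le n:\dim U_i^t>\dim U_i^{t-1}\}.$$
The coordinates of a vector in $U_i^n$ are arbitrary on $J_i$. Each other coordinate is a fixed linear function of earlier free ones. For simultaneous CFR, $J_i=\{1,\dots,T\}$.

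A **record** of player $i$ consists of a tree in $\mathbb T_i$, a utility sequence, and the learner's response to it. It is **admissible** if all its utility trajectories lie in $U_{-i}^n$. By induction on the round, every record arising in self-play is admissible. For an admissible record, write
$$X[q]=(x^s[q])_{s\in J_i},\qquad G[q]=(g^t[q])_{t\in J_{-i}}.$$

Given $S\in\mathbb R^{J_1\times J_2}$, put $S_1=S$ and $S_2=S^\top$. The **$S$-regret** of a record is
$$\mathrm{Reg}_i=\max_x\langle x,g^n\rangle-\sum_{s\in J_i,\ t\in J_{-i}}(S_i)_{st}\langle x^s,g^t\rangle .$$
A **certificate** consists of $S$, positive semidefinite quadratic forms $P_i$ on $\mathbb R^{J_i}$, and numbers $\alpha_i$, such that every admissible record of each player $i$ satisfies
$$\mathrm{Reg}_i\le\alpha_i+\sum_q\frac{P_{-i}(G[q])}{m_q}-L^2\sum_qm_qP_i(X[q]).\tag{2}$$
Its **value** is $\alpha_1+\alpha_2$.

Inequality (2) concerns a single hand and mentions no game. If $S$ is the diagonal matrix of averaging weights, its left side is the usual weighted regret. If also $P_i(u)$ is a multiple of $\sum_t(u_t-u_{t-1})^2$, it is the Euclidean RVU inequality.

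**Theorem 1.** *For every deterministic algorithm, horizon $n$, families $\mathbb T_1,\mathbb T_2$ and $L>0$, the worst-case gap $W_L$ equals the minimum value of a certificate. The minimum is attained.*

No continuity or stability is assumed. Hence a search restricted to algorithms with a certificate of value $\varepsilon$ retains every algorithm with $W_L\le\varepsilon$.

The proof, in Appendix A, uses an interpolation theorem for matrices [12] to describe self-play by linear and semidefinite conditions on distributions of records. The main difficulty is to exclude a duality gap for arbitrary learners. We do this by an induction over rounds that uses only causality.

### 3.3. Scale-invariant algorithms

For scale-invariant rules, the weights and the smoothness assumption can be removed. A **simple certificate of value $\varepsilon\ge0$** for a family of trees consists of $S$ and Euclidean seminorms $N_i$ on $\mathbb R^{J_i}$, that is, square roots of positive semidefinite forms. Every admissible record must satisfy
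$$N_i(X[q])\le1\ \text{ for all }q,\qquad \mathrm{Reg}_i\le\varepsilon\sum_qN_{-i}(G[q]).\tag{3}$$
The first condition limits the learner's movement. The second bounds its regret by the same measure of the utilities that limits the opponent's movement. This pairing resembles the stable-predictive property of Farina et al. [13].

Fix $D\ge1$ and $b\ge2$, and put $\kappa=150\,b^{2D}$. Let $\mathbb G(D,b)$ be the class of all normalized games whose trees have depth at most $D$ and at most $b$ actions per information set. The number of observations at each stage is unrestricted.

**Theorem 2.** *For a scale-invariant CFR-type algorithm, let $E$ be the supremum of its output gap over $\mathbb G(D,b)$. Let $\varepsilon^*$ be the infimum value of a simple certificate for the trees of this class. Then*
$$\varepsilon^*\le E\le2\kappa\,\varepsilon^*.$$

Grothendieck's theorem supplies weights for which a normalized game is smooth. The algorithm does not need to know these weights. The proof is in Appendix B.

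## 4. Results and analysis

### 4.1. Training and testing games

Self-play enters the preceding arguments only through $O(n^2)$ statistics. Preserving them gives small games with the same behavior.

**Theorem 3.**

*(a) For every deterministic algorithm and dealt game, there is a dealt game with at most $2n^2+2n+1$ hands per player and no larger smoothness on which the algorithm has the same gap in every round $t\le n$.*

*(b) Let $H=2n^2+3n+1$. For every scale-invariant CFR-type algorithm and every game in $\mathbb G(D,b)$, there is a game in $\mathbb G(D,b)$ with at most $(bH)^D$ information sets per player on which the gap in every round is exactly $1/\kappa$ times the original gap.*

The proof is in Appendix C. The small game depends on the algorithm. Several algorithms can be treated together by concatenating their runs.

A bound that holds on all the small games therefore holds on games of every size, exactly in case (a) and up to $\kappa$ in case (b). It also follows that the worst-case design objective can be evaluated in principle.

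**Corollary 1.** *Suppose that $\mathbb T_1,\mathbb T_2$ are finite with rational weights, $L$ is rational, and the learners are given as semialgebraic maps over $\mathbb Q$. Then $W_L$ is a computable algebraic number.*

**Proof.** By Theorem 3(a), the supremum in (1) ranges over finitely many choices of hands and finitely many real parameters. Smoothness, the run and the gap are semialgebraic in these parameters. Quantifier elimination [14] applies. □

This covers everywhere-defined AutoCFR programs with rational constants and exponents and no `Exp` node, run on conditional utilities. We do not claim that the procedure is efficient.

### 4.2. Convergence analysis of existing variants

Consider the **one-decision tree**, which has a single information set with actions $a,a'$. Take $J_i$ relative to this tree alone, and put $F_i=J_i\setminus\{1\}$. A **signal** $\gamma\in\mathbb R^{J_{-i}}$ specifies the admissible utilities
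$$g^t[a]=\gamma_t,\qquad g^t[a']=-\gamma_t,\qquad g^t[\varnothing]=0\qquad(t\in J_{-i}).$$
Write $z^s=\sigma^s(a)-\sigma^s(a')$.

A scale-invariant CFR-type algorithm is **steerable** if each learner starts uniformly and signals can bring $(z^s)_{s\in F_i}$ arbitrarily close to every vector in $\{-1,1\}^{F_i}$. Informally, a large enough new regret overrides the past.

By the definition of $J_i$, the output on this tree is $\sum_{t\in J_i}w_{i,t}x^t$ for fixed weights. They sum to one because $x^t[\varnothing]=1$.

**Theorem 4.**

*(a) Suppose a steerable algorithm has $|F_i|\le T$ and $w_{i,1}\le\frac12$ for both players. Then its output gap is at least $1/(9\sqrt T)$ on some normalized dealt game with one-decision trees and at most $2n^2+2n+1$ hands per player.*

*(b) With zero initial regrets and any fixed averaging weights, the following are steerable under simultaneous or alternating updates: CFR, CFR+, Linear CFR, DCFR, DCFR+, NewPCFR+, PCFR+ with any fixed nonnegative multiplier on its prediction, and IR-PRM+ with previous-utility prediction. The extragradient method IREG-PRM+ is also steerable.*

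*(c) Simultaneous CFR and DCFR+ have gap at most $10\kappa D\sqrt{b/T}$ after $T$ iterations on every game in $\mathbb G(D,b)$.*

Thus, for fixed $D$ and $b$, vanilla CFR has the best worst-case order among these algorithms. None of them has a bound $O(|\mathcal I|^c/T)$ with $c<1/4$ on normalized games, where $|\mathcal I|$ counts information sets. This is consistent with [8–10], whose constants depend on the game.

The hard games are not hard for all first-order methods. They have smoothness below one, so Euclidean mirror-prox [15] solves them at rate $O(1/T)$ with an absolute constant. Mirror-prox also runs hand by hand, but its step sizes use the probabilities and weights. The proof of Theorem 4 is in Appendix D.

### 4.3. Convergence analysis of NewPCFR+

NewPCFR+ improves on PCFR+ in most of the experiments of [5], where no convergence bound is given for it. Completeness lets us rule out every size-independent rate.

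**Theorem 5.** *For every $T\ge1024$, under either simultaneous or alternating updates, there is a normalized dealt game with one-decision trees and $O(T^2)$ hands on which the average strategy of NewPCFR+ after $T$ iterations has gap at least $1/6000$.*

The cause is the factor 4 in the learned update. An action with nonpositive stored regret has its next gain counted once and the following loss counted four times. It can therefore be better on average and yet almost never be played. Appendix E shows that no simple certificate of small value tolerates this behavior.

The two algorithms reported in [5] thus have very different worst cases. Since the hard game changes with $T$, Theorem 5 does not assert divergence on a fixed game.

## 5. Related work

### 5.1. Counterfactual regret minimization

RVU bounds [7] and stable-predictive bounds [13] are sufficient conditions for fast self-play. Farina et al. [16] exhibited instability of regret matching+ and its predictive version. Zhang et al. [8] obtained $O(1/T)$ convergence for a scale-invariant extragradient variant, and Sullins and Kash [9] treated previous-utility prediction. Their extensive-form results assume a fully mixed or full-reach equilibrium.

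Nguyen et al. [10] introduced an alternating RVU property and showed that standard RVU does not explain all fast alternating dynamics. Up to endpoint terms, their alternating regret is an $S$-regret with bidiagonal $S$. Theorem 1 shows that, for the objective (1), nothing beyond general matrices $S$ and $P_i$ is ever needed.

### 5.2. Automated algorithm design

AutoCFR [5] and language-model-based evolution [6] evaluate candidate rules empirically. Sychrovský et al. [17] learn predictions inside a regret minimizer, which preserves a guarantee by construction. Our results instead characterize all deterministic rules that have a given worst-case guarantee. They do not address average performance on a particular distribution of games.

### 5.3. Performance estimation and control

Performance estimation [18,19] computes exact worst cases of first-order methods from Gram matrices. We use its interpolation theorem for linear operators, due to Bousselmi et al. [12]. That literature mainly treats methods whose steps can themselves be expressed through Gram matrices. Here the steps are arbitrary, and convexity comes from mixing hands.

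The idea that quadratic tests become necessary once behaviors can be mixed also appears in robust control, in the lossless S-procedure of Megretski and Treil [20] and in converse passivity theorems [21].

## 6. Conclusion and future work

For deterministic learners run hand by hand in games of bounded smoothness, every size-independent guarantee has a one-player quadratic proof, and games with $O(T^2)$ hands determine the worst case. For scale-invariant CFR rules, corresponding statements hold on normalized games up to a depth-dependent factor. The certificates give the tight size-independent rate of simultaneous DCFR+ and show that NewPCFR+ has none.

Three questions remain open. We do not know whether a scale-invariant rule that is not steerable can beat $T^{-1/2}$ on all of $\mathbb G(D,b)$. Our lower bounds allow large terminal payoffs that cancel in expectation, so they do not settle the rates under a terminal payoff bound. Finally, the theory does not cover randomized rules such as Monte Carlo CFR.

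## Appendix A. Proof of Theorem 1

We begin with the statistics of a record. Let $X$ and $G$ have columns $x^t$ and $g^t$, and let $M=\mathrm{diag}(m)$. Define
$$Z=X^\top MX,\qquad V=G^\top M^{-1}G,\qquad C=X^\top G,\qquad \beta^t=\max_x\langle x,g^t\rangle .$$
For a pair $\mu=(\mu_1,\mu_2)$ of finitely supported distributions of records, let $Z_i,V_i,C_i,\beta_i^t$ be the means under $\mu_i$. We identify quadratic forms with symmetric matrices and use the trace inner product.

We use the following result [12, Theorem 3.1]. Given real matrices $X,Y,U,U'$ of compatible sizes and $\ell\ge0$, there is a matrix $A$ with $\|A\|_2\le\ell$, $Y=AX$ and $U'=A^\top U$ if and only if
$$X^\top U'=Y^\top U,\qquad Y^\top Y\preceq\ell^2X^\top X,\qquad U'^\top U'\preceq\ell^2U^\top U .$$

**Lemma 1.** *The pair $\mu$ is the distribution of the hands' records in a dealt game of smoothness at most $\ell$ if and only if*
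$$C_1+C_2^\top=0,\qquad V_1\preceq\ell^2Z_2,\qquad V_2\preceq\ell^2Z_1.\tag{A.1}$$
*One hand per support point suffices, and the gap in round $t$ is $\beta_1^t+\beta_2^t$.*

**Proof.** For player $i$, stack the blocks $\sqrt{p_h}M_h^{1/2}X_h$ into $\hat X_i$, and the blocks $\sqrt{p_h}M_h^{-1/2}G_h$ into $\hat G_i$. Payoff matrices correspond bijectively to matrices $\hat A$ with blocks $\sqrt{p_hp_{h'}}\,M_h^{-1/2}A_{hh'}M_{h'}^{-1/2}$. The smoothness is $\|\hat A\|_2$, and the utility equations read
$$\hat G_1=\hat A\hat X_2,\qquad -\hat G_2=\hat A^\top\hat X_1.$$
By the quoted result, they have a solution of norm at most $\ell$ exactly when (A.1) holds. Given a solution, induction on $t$ shows that self-play reproduces the records, since strategies depend only on earlier utilities. Best responses separate over hands, which gives the formula for the gap. □

For the rest of this appendix all records are admissible. We delete the columns of $X$ outside $J_i$ and those of $G$ outside $J_{-i}$. The full matrices are $XE_i$ and $GE_{-i}$ for fixed matrices $E_1,E_2$ of full row rank, so (A.1) is equivalent to its reduced version. Define
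$$\Phi(\mu)=\big(C_1+C_2^\top,\ L^2Z_1-V_2,\ L^2Z_2-V_1\big),$$
$$\mathcal K=\{\Phi(\mu)-(0,Y_1,Y_2):\ \mu\text{ arbitrary},\ Y_1,Y_2\succeq0\}.$$
This is a convex set of triples whose last two entries are symmetric.

Call $\mu$ **strict** if the first entry of $\Phi(\mu)$ is zero and the other two are positive definite. A strict pair satisfies (A.1) for some $\ell<L$, so it comes from a game of smoothness below $L$.

**Lemma 2.** *The origin is an interior point of $\mathcal K$.*

**Proof.** Let $\mathcal K^t$ be the corresponding set for the first $t$ rounds. We use induction on $t$. For $t=0$ the ambient space is a point. Assume the claim for $t-1$.

*Step 1: every admissible record of length $t-1$ occurs in a game of smoothness below $L$.* For $t=1$, use the zero game. Otherwise take a pair $\nu$ whose support contains the record. For small $\theta>0$, the point
$$-\tfrac{\theta}{1-\theta}\big(\Phi(\nu)-(0,\mathrm{Id},\mathrm{Id})\big)$$
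lies in $\mathcal K^{t-1}$. If $\mu$ represents this point, then $(1-\theta)\mu+\theta\nu$ is strict. This proves the statement.

Run these games for one more round. By the definition of $U_i^t$, the strategy trajectories seen in games of smoothness below $L$ span $U_i^t$.

*Step 2: there is no supporting functional.* Suppose that the origin is not interior to $\mathcal K^t$. Then some nonzero triple $(S,P_1,P_2)$ has nonpositive inner product with all of $\mathcal K^t$. Since the $Y_i$ are arbitrary, $P_i\succeq0$. A game of smoothness $\ell<L$ gives
$$0\ge\sum_i\langle P_i,L^2Z_i-V_{-i}\rangle\ge(L^2-\ell^2)\sum_i\langle P_i,Z_i\rangle .$$
So $P_i$ vanishes on every strategy trajectory of every such game. Step 1 forces $P_i=0$.

Taking point masses now shows that $\langle S_i,C\rangle$ is bounded above over the admissible records of each player. Let $\tau$ be the largest index of a nonzero row or column of $S$, and choose $i$ so that column $\tau$ of $S_i$ is nonzero.

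Since $\tau\in J_{-i}$, the vector $g^\tau$ can be varied freely. It affects no $x^s$ with $s\le\tau$. Hence $\langle S_i,C\rangle$ is affine in $g^\tau$, with gradient $\sum_s(S_i)_{s\tau}x^s$. Boundedness makes this gradient zero for every admissible record. The strategy trajectories span all free coordinates, so column $\tau$ is zero. This is a contradiction. □

**Proof of Theorem 1.** In the present notation, (2) says that $f_i\le\alpha_i$ on all admissible records, where
$$f_i=\beta^n-\langle S_i,C\rangle+L^2\langle P_i,Z\rangle-\langle P_{-i},V\rangle .$$
Average over the hands of a game of smoothness below $L$, and add over the players. By (A.1), the $S$ terms cancel and the $P$ terms have nonnegative sum. So every certificate has value at least $W_L$.

For the converse, note that $W_L\le2L$, and put $\beta(\mu)=\beta_1^n+\beta_2^n$. Suppose $\mu$ satisfies (A.1) with $\ell=L$. By Lemma 2 a strict pair exists. Mixing any positive amount of it into $\mu$ gives a strict pair, and letting that amount tend to zero gives $\beta(\mu)\le W_L$.

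It follows that $(0,W_L)$ is not interior to the convex set
$$\big\{\big(\Phi(\mu)-(0,Y_1,Y_2),\,y\big):\ Y_i\succeq0,\ y\le\beta(\mu)\big\}.$$
There is therefore a nonzero $(S,P_1,P_2,\lambda)$ such that every point $(k,y)$ of this set satisfies
$$\langle(-S,P_1,P_2),k\rangle+\lambda y\le\lambda W_L .$$
Necessarily $P_i\succeq0$ and $\lambda\ge0$. Lemma 2 excludes $\lambda=0$, so we may take $\lambda=1$. Point masses give $f_1+f_2\le W_L$ for all pairs of admissible records. Thus $\alpha_i=\sup f_i$ defines a certificate of value at most $W_L$. □

## Appendix B. Proof of Theorem 2

**Lemma 3.** *Let $\mathbb T_1=\mathbb T_2$ consist of all weightings of a family of trees. A scale-invariant CFR-type algorithm has a simple certificate of value $\varepsilon$ for every $\varepsilon>W_1$.*

**Proof.** Take an optimal certificate with $L=1$. Changing the weights, or multiplying the utilities by $c>0$, does not change the strategies. Hence
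$$c\,\mathrm{Reg}_i\le\alpha_i+c^2\sum_q\frac{P_{-i}(G[q])}{m_q}-\sum_qm_qP_i(X[q]).$$
Let $c\to0$, and then concentrate $m$ on one sequence. This gives $0\le P_i(X[q])\le\alpha_i$.

Increase the $\alpha_i$ so that both are positive and their sum is $\varepsilon$, and set $N_i=\sqrt{P_i/\alpha_i}$. Drop the last sum above and take the infimum over $m$ and $c$. We obtain
$$\mathrm{Reg}_i\le2\sqrt{\alpha_i}\sum_q\sqrt{P_{-i}(G[q])}=2\sqrt{\alpha_1\alpha_2}\sum_qN_{-i}(G[q]).$$
Finally, $2\sqrt{\alpha_1\alpha_2}\le\varepsilon$. □

We use Grothendieck's theorem in factorization form [22]. If $|u^\top B'u'|\le c$ for all $u,u'$ with entries in $[-1,1]$, then there are probability vectors $m,m'$ such that
$$|u^\top B'u'|\le K_G\,c\,\|u\|_m\|u'\|_{m'}$$
for all real $u,u'$. Here $K_G<1.79$.

**Lemma 4.** *For a game $B\in\mathbb G(D,b)$, there are weights and a matrix $B'$ with the same payoffs on strategies, such that $B'$ has smoothness at most $\kappa$ as a game with one hand per player. Every CFR-type algorithm produces the same strategies on $B$ and $B'$.*

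**Proof.** For either tree, let $\Lambda$ be the space of vectors satisfying $\sum_au[Ia]=u[\mathrm{par}(I)]$ for all $I$. Define a linear map $\Pi$ from the root downward by
$$(\Pi u)[\varnothing]=u[\varnothing],\qquad(\Pi u)[Ia]=u[Ia]+\frac{(\Pi u)[\mathrm{par}(I)]-\sum_{a'}u[Ia']}{|\mathcal A(I)|}.$$
This is a projection onto $\Lambda$. If $\|u\|_\infty\le1$, induction gives $|(\Pi u)[Ia]|\le2+4/2=4$.

The uniform strategy $x^\circ$ has all entries at least $b^{-D}$. So $\Pi u+4b^Dx^\circ$ is a nonnegative element of $\Lambda$, and equals $cx$ for a strategy $x$ and some $0\le c\le1+4b^D$. Thus $\Pi u$ is a combination of two strategies with total absolute coefficient at most $9b^D$.

Put $B'=\Pi_1^\top B\,\Pi_2$. Its bilinear form is bounded by $81b^{2D}$ on the unit cubes. Apply Grothendieck's theorem and perturb the weights slightly to make them positive. Since $81K_G<150$, the smoothness is at most $\kappa$.

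The two forms agree on $\Lambda_1\times\Lambda_2$. Each regret $r(I,a)$ equals $\langle d,g\rangle$, where $d\in\Lambda$ is the difference of two continuation plans starting at $I$. By induction on the round, the regrets and strategies coincide. □

**Proof of Theorem 2.** Use all weightings of the trees in the class. Joining the hands of a game of smoothness below one gives a member of $\mathbb G(D,b)$. So $W_1\le E$, and Lemma 3 gives $\varepsilon^*\le E$.

Conversely, take a simple certificate of value $\varepsilon$ and a game in the class, and pass to $B'$ by Lemma 4. By (A.1), the gap is $\mathrm{Reg}_1+\mathrm{Reg}_2$. Cauchy–Schwarz and $V_i\preceq\kappa^2Z_{-i}$ give
$$\sum_qN_{-i}(G_i[q])\le\Big(\sum_q\frac{N_{-i}(G_i[q])^2}{m_q}\Big)^{1/2}\le\kappa\Big(\sum_{q'}m_{q'}N_{-i}(X_{-i}[q'])^2\Big)^{1/2}\le\kappa .$$
The gap is therefore at most $2\kappa\varepsilon$. □

## Appendix C. Proof of Theorem 3

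Here we keep all $n$ columns of each record.

(a) The tuple $(Z,V,C,\beta^1,\dots,\beta^n)$ lies in a space of dimension $2n^2+2n$. By Carathéodory's theorem, each player's mean tuple is a convex combination of the tuples of at most $2n^2+2n+1$ original hands. Lemma 1 realizes the new distributions with no larger smoothness and the same gaps.

(b) Apply Lemma 4 and consider one player's record. Suppose a sequence $q$ has more than $H$ child information sets. To each child $I$, associate the vector consisting of:

- its $n$ counterfactual values $v^t(I)$ and its $n$ best-response values;
- the total weight of the sequences below $I$;
- the contributions of those sequences to $Z$, $V$ and $C$.

This vector has dimension $2n+1+n(n+1)+n^2=H$. By the conic form of Carathéodory's theorem, the sum of the children's vectors is a combination of them with coefficients $c_I\ge0$, at most $H$ of which are nonzero.

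Delete the subtrees with $c_I=0$. In each remaining subtree, multiply all utilities and weights by $c_I$. With the strategies held fixed, this multiplies the associated vector by $c_I$, so the sum of the vectors is preserved.

Regrets inside a retained subtree are multiplied by $c_I$. Regrets elsewhere are unchanged because $v^t[q]$ is unchanged. Reach probabilities are unchanged as well. By scale invariance and induction on $t$, the fixed strategies are indeed the learner's response. We have obtained a smaller record with total weight one and the same $Z,V,C,\beta^t$.

Repeat until every sequence has at most $H$ children, and do the same for the other player. Each tree now has at most $\sum_{d=1}^DH^db^{d-1}\le(bH)^D$ information sets. Lemma 1, with one hand per player, gives a game on these trees with smoothness at most $\kappa$ and the same gaps. Dividing its payoffs by $\kappa$ normalizes it without changing the strategies. □

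## Appendix D. Proof of Theorem 4

**Proof of (a).** Use all weightings of the one-decision tree. Fix $\varepsilon>W_1$ and take the simple certificate of Lemma 3.

The trajectory $z=X[a]-X[a']$ has $z^1=0$ and $N_i(z)\le2$. By steerability and convexity, $N_i\le2$ on the cube $[-1,1]^{F_i}$. Averaging $N_i^2$ over its vertices gives $\sum_{s\in F_i}N_i(e_s)^2\le4$, where $e_s$ is a coordinate vector. Hence
$$\sum_{s\in F_i}N_i(e_s)\le2\sqrt T.\tag{D.1}$$
For a signal $\gamma$, inequality (3) becomes
$$\Big|\sum_tw_{-i,t}\gamma_t\Big|-\sum_{s\in F_i,\ t\in J_{-i}}(S_i)_{st}z^s\gamma_t\le2\varepsilon N_{-i}(\gamma).\tag{D.2}$$
It also holds for limits of pairs $(z,\gamma)$.

Fix $t\in F_{-i}$. Choose a signal that steers each $z^s$, for $s\in F_i$ and $s\le t$, close to the sign opposite to $(S_i)_{st}$. Multiply its coordinates before $t$ by a small positive number, set $\gamma_t=1$, and set its later free coordinates to zero. By causality and scale invariance, the strategies through round $t$ are unchanged.

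Let the multiplier, and then the steering error, tend to zero. Since $|z^s|\le1$ for $s>t$, we get
$$|w_{-i,t}|+\sum_{s\in F_i,\ s\le t}|(S_i)_{st}|-\sum_{s\in F_i,\ s>t}|(S_i)_{st}|\le2\varepsilon N_{-i}(e_t).\tag{D.3}$$
Sum over $t$ and both players. Because $S_2=S_1^\top$, each off-diagonal entry appears once with each sign. Diagonal entries contribute nonnegatively, and the weight terms sum to at least one. By (D.1), $1\le8\varepsilon\sqrt T$.

Thus $W_1\ge1/(8\sqrt T)$, and some game of smoothness below one has gap at least $1/(9\sqrt T)$. Theorem 3(a) bounds its size. □

**Proof of (b).** We show that, after any history of nonzero signals, the next strategy tends to $a$ as the signal read by the update tends to $+\infty$. The statement for $a'$ is symmetric.

This suffices, by induction over the rounds. Each update reads a free coordinate that no earlier update has read. Choosing these coordinates successively large approximates any sign pattern, so the rounds created by updates are free. All other rounds after the first repeat or average earlier strategies. In IREG-PRM+, round 2 is such a repetition.

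Let $p$ be the current probability of $a$. A signal $\gamma$ gives
$$r(a)=2\gamma(1-p),\qquad r(a')=-2\gamma p.\tag{D.4}$$

First consider the rules other than IR-PRM+ and IREG-PRM+. If $p<1$, the score of $a$ tends to infinity while that of $a'$ stays bounded above. If $p=1$, the stored regret $R(a)$ is positive. For the predictive rules this holds because $R(a)\le0$ implies that the last instantaneous regret of $a$ was nonpositive. The new score of $a$ is then positive, and that of $a'$ is zero for large $\gamma$.

The increasing-regret rules [8] store a vector $R\ge0$. It is nonzero after the first nonzero observation, and its Euclidean norm never decreases. Given a prediction $\hat u$, they play proportionally to $[R']_+$, where
$$R'=R+\hat u-\theta\mathbf 1,\qquad\|[R']_+\|_2=\|R\|_2 .$$
After observing $u$, they store $[R'+u-\hat u-\langle u-\hat u,\sigma\rangle\mathbf 1]_+$.

For $u=(\gamma,-\gamma)$ with $\gamma\to\infty$, the same two cases show that the new $R(a')$ is bounded and that the normalized new $R$ tends to $a$. For a prediction $\hat u=(\gamma,-\gamma)$, the inequality $R'(a)\le R(a)+R(a')$ gives $\theta\ge\gamma-R(a')$. Hence $R'(a')\le2R(a')-2\gamma<0$ for large $\gamma$. These two facts cover both prediction schemes. □

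**Proof of (c).** Let $w_t$ be the normalized averaging weights. Take $S=\mathrm{diag}(w)$ and $N_i(u)^2=T^{-1}\sum_tu_t^2$. The first condition in (3) is immediate. The CFR decomposition [1], applied to the utilities $w_tg^t$, gives
$$\mathrm{Reg}_i\le\sum_I\max_a\Big[\sum_tw_tr^t(I,a)\Big]_+ .$$
For both rules $\langle[R^{t-1}]_+,r^t\rangle=0$, so $\|[R^T]_+\|_2^2\le\sum_t\|r^t\|_2^2$.

For CFR, $\sum_tw_tr^t=R^T/T$. For DCFR+, we have $R^t\ge0$ and $r^t\le R^t-\lambda_{t-1}R^{t-1}$. Also $w_{t+1}\lambda_t\ge w_t$, since $(1+1/t)^4\ge1+1.5\,t^{-1.5}$. Summation by parts gives
$$\sum_tw_tr^t\le w_TR^T\le5R^T/T .$$

Finally, $|r^t(I,a)|\le\sum_{q\text{ below }I}|g^t[q]|$. By Minkowski's inequality,
$$\Big(\sum_t\|r^t(I,\cdot)\|_2^2\Big)^{1/2}\le\sqrt{bT}\sum_{q\text{ below }I}N_{-i}(G[q]).$$
Each sequence lies below at most $D$ information sets. So (3) holds with $\varepsilon=5D\sqrt{b/T}$, and Theorem 2 applies. □

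## Appendix E. Proof of Theorem 5

Keep the notation of Appendix D, with $\varepsilon>W_1$. Under simultaneous updates, $F_1=F_2=\{2,\dots,T\}$. Under alternation, $F_1=\{2,4,\dots,2T\}$ and $F_2=\{3,5,\dots,2T-1\}$. Put
$$\rho=\sqrt n\ge32,\qquad\delta=32/n .$$

**Lemma 5.** $\sum_{s\in F_1,\,t\in F_2}[-S_{st}]_+\le4\varepsilon\sqrt n$.

**Proof.** Consider the signals used for (D.3). By scale invariance, we may fix the prefix and let $\gamma_t\to\infty$. After this update, either $R(a)\to\infty$ with $R(a')$ bounded above, or $R(a)>0\ge R(a')$. Zero signals preserve the positive parts of $R$. So $z^s\to1$ for all $s>t$, and
$$\sum_{s\in F_i,\ s\le t}|(S_i)_{st}|-\sum_{s\in F_i,\ s>t}(S_i)_{st}\le2\varepsilon N_{-i}(e_t).$$
Sum over $t$ and $i$. Each entry contributes at least $2[-S_{st}]_+$, and (D.1) finishes the proof. □

**Lemma 6.** *Let $\tau\in F_{-i}$ with $\tau\ge5$. There are limits of pairs $(z,\gamma)$ for player $i$ with $\gamma_t=0$ for $t<\tau$ and the following properties, where $s$ ranges over $F_i$.*

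*(A) $\gamma_\tau=-\rho$, and the later free coordinates alternate between $1$ and $-\frac12$, starting with either value. Also $z^s=1$ for $s\le\tau$, and $-1\le z^s\le-1+\delta$ for $s>\tau$.*

*(B) $\gamma_\tau=0$ and $\gamma_t=\frac14-\delta$ for $t>\tau$. Also $z^s=-1$ for $s\le\tau$, and $z^s=1$ for $s>\tau$.*

**Proof.** (A) At least two updates precede round $\tau$. Feed them $1,0,\dots,0,-\eta$ with $\eta>0$ small. All resulting strategies are pure $a$ except the last. That one has $\frac12\le p<1$, and $p\to1$ as $\eta\to0$.

Shrink this prefix and apply $\gamma_\tau=-\rho$. By (D.4), a small enough prefix leaves the learner in a state with
$$R(a)\le0,\qquad p=0,\qquad R(a')\ge\rho.\tag{E.1}$$
The signal $-\frac12$ preserves (E.1). From (E.1), the signal $1$ gives $R(a)=2$, leaves $R(a')$ unchanged, and yields
$$p=\frac{16}{16+R(a')^2}\le\frac\delta2 .$$
The following signal $-\frac12$ gives $R(a)=2-4(1-p)<0$ and does not decrease $R(a')$. So it restores (E.1). Let the prefix scale and then $\eta$ tend to zero, passing to a convergent subsequence.

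(B) Steer toward $a'$ through round $\tau$, and use coordinate $\tau$ to steer the next strategy toward $a$. Then $p>\frac12$ and $R(a)>0$. Shrink this entire prefix. The next signal $\frac14-\delta>0$ keeps $R(a)$ positive and makes $R(a')$ negative, so $p=1$. Further positive signals preserve this state. Take limits as before. □

**Proof of Theorem 5.** Set $c_\tau=(1+1/n)^\tau/n$ for $5\le\tau\le n$, and $c_\tau=0$ for $\tau<5$. Then $c_\tau\le e/n$, and summing a geometric series gives
$$\sum_{u\le\tau<v}c_\tau\le n(c_v-c_u)\qquad(u<v).\tag{E.2}$$
For each player and each $\tau$ in Lemma 6, add (D.2) for the two pairs of type (A), with weight $c_\tau/2$ each, and for the pair of type (B), with weight $c_\tau$.

*The terms involving $S$.* Before multiplication by $c_\tau$, the combined value of $z^s\gamma_t$ is as follows.

| | $s\le\tau$ | $s>\tau$ |
|---|---|---|
| $t<\tau$ | $0$ | $0$ |
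| $t=\tau$ | $-\rho$ | in $[0,\rho]$ |
| $t>\tau$ | $\delta$ | in $[-2\delta,0]$ |

For $s\in F_1$ and $t\in F_2$, let $K_{st}$ be the total, over both players and all $\tau$, of the weighted values that multiply $S_{st}$. If $s=t$, all contributions are nonpositive.

Otherwise let $u<v$ be the two indices. The player whose strategy index is $u$ contributes at most $-\rho c_v+\delta\sum_{u\le\tau<v}c_\tau$. The other player contributes at most $\rho c_u$. By (E.2),
$$K_{st}\le(\delta n-\rho)(c_v-c_u)\le0 .$$
The table also gives $K_{st}\ge-2e(\rho/n+2\delta)\ge-17/\sqrt n$. Lemma 5 now yields
$$\sum_{s,t}S_{st}K_{st}\le68\,\varepsilon .$$

*The seminorm terms.* Since $N_{-i}\le2$ on the cube, a signal of type (A) has seminorm at most $\rho N_{-i}(e_\tau)+2$. A signal of type (B) has seminorm at most $\frac12$. By (D.1), the weighted total for one player is at most $2e+\frac52e<13$. The right sides of (D.2) therefore sum to at most $52\varepsilon$.

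*The absolute-value terms.* Keep only type (B) with $5\le\tau\le n/4$. Each player has at least $n/9$ such indices, and each has $c_\tau\ge1/n$. The averaging weights are nondecreasing in the iteration, so the rounds after $\tau$ carry weight at least $\frac12$. As $\frac14-\delta\ge\frac15$, these terms total at least
$$2\cdot\tfrac19\cdot\tfrac12\cdot\tfrac15=\tfrac1{45}.$$

Combining the three estimates gives $1/45\le120\,\varepsilon$ for every $\varepsilon>W_1$. Hence $W_1\ge1/5400$, and some game of smoothness below one has gap at least $1/6000$. This game is normalized, and Theorem 3(a) reduces it to $O(T^2)$ hands. □
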